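\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Corollary}{\textbf{Corollary}}
\newtheorem{Definition}{\textbf{Definition}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{The Asymptotic Capacity of Distributed Attribute-based Private Access Control\\ with Reusable Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed attribute-based private access control (DAPAC), each of $N$ servers verifies one $K$-valued attribute of a user, who retrieves the message assigned to his attribute vector without showing any server his other attributes. The known high-rate schemes leak other messages if their common randomness is used twice. We study \emph{reusable} DAPAC, where the common randomness is drawn once and secrecy must survive any number of arbitrarily formed queries. Retrieval takes one round, and correctness, secrecy and privacy are perfect.

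Suppose first that answers may depend on the whole database. If neither servers nor users collude, we give an explicit scheme of rate $\frac{1}{2N}$ for every $K$. No scheme, linear or not, lowers its normalized download $2N$ by more than $N2^{-\lfloor N/2\rfloor(K-1)}$. The only earlier reusable scheme that we know has rate $\frac{1}{NK^{N-1}}$. We then allow any pattern of colluding servers, users who pool up to $t<K$ values of each attribute, and capture of the answer tables of some servers. An explicit linear program gives the capacity within a factor $1+\frac{N}{K-t}$, which tends to one as $K$ grows with $N$ and $t$ fixed. Finally, if each server may use only the messages matching its verified attribute, as in the original formulation, the optimal normalized download without collusion lies between $K+N-1$ and $2(K+N-1)$.
\end{abstract}

\section{Introduction}
An attribute, such as a degree or a diagnosis, stays with its holder. He can present it as often as he likes, and nothing forces him to follow a protocol when he does. Attribute-based encryption is built around this fact: the system is set up once, and whatever a user later does with his key, he reads only the data that his attributes entitle him to~\cite{sahai,chase}.

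Jafarpisheh, Mirmohseni and Maddah-Ali~\cite{dapac} introduced an information theoretic counterpart, distributed attribute-based private access control (DAPAC), and asked for its fundamental limits. There is a message $W^{\bv}$ for each attribute vector $\bv\in[K]^N$. Server $n$ verifies $v_n$ and must learn nothing more about $\bv$, while the user must learn $W^{\bv}$ and no other message. Their scheme has rate $\frac{1}{2K}$.

That scheme is analyzed for a single retrieval. Its answers have the form $\mathbf a\cdot\mathbf w+s$, where the user chooses $\mathbf a$, the vector $\mathbf w$ lists message chunks, and the mask $s$ comes from the servers' common randomness. A user who obtains two answers with the same mask can subtract them, and by repeating this he reads every message that shares an attribute with him. The servers must therefore agree on new randomness for each retrieval and remember what has been spent. This is a heavy requirement for authorities that were chosen for their independence. Moreover, for $N\ge3$, a user can trade a chunk of his own message for a chunk of another one even in a single retrieval, by changing a different coefficient than the protocol prescribes.

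We ask whether DAPAC can be set up once and then run by stateless servers, with perfect secrecy against any number of arbitrary queries, and what this costs in download.

\textbf{\textit{Related Works}:} Besides~\cite{dapac}, the closest works are those of Meel and Ulukus~\cite{het1,het2}. They add a central server for non-sensitive attributes and reach the rate $\frac1{K+1}$ in that model. Their answers are masked in the same way, so their randomness cannot be reused either. The only scheme in these works that survives reuse is the baseline of~\cite[Remark~1]{dapac}. It secret-shares every message and downloads all accessible shares, at rate $\frac{1}{NK^{N-1}}$.

DAPAC descends from private information retrieval (PIR)~\cite{chor,sunpir} and symmetric PIR~\cite{gikm,sunspir}. Gertner et al.~\cite{gikm} protect the database from a dishonest user in each invocation, using common randomness for that invocation. Secrecy against unlimited queries makes no sense in symmetric PIR, since the user may request the messages one after another. It does make sense in DAPAC, because the verified attributes tie the user to one message.

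Our secrecy requirement is in the spirit of resettable computation~\cite{goyal} and of the residual function in non-interactive multiparty computation~\cite{nimpc}. It makes the servers' possible answers a form of distributed multi-user secret sharing~\cite{dmuss}. In that problem, however, a user reads the contents of his nodes, and he need not hide from one node which other nodes he contacts.

We use several known ideas: the masked unit-vector queries of~\cite{chor}, restrictions of a bivariate polynomial to rows and columns as in~\cite{bgw}, replicated secret sharing~\cite{ito}, the relation between generic rank and matchings~\cite{edmonds}, and the conditioning on one message after another in the PIR converse of~\cite{sunpir}.

\textbf{\textit{Our Contribution}:} We define reusable DAPAC, with one-round retrieval and perfect guarantees. In (i) and (ii) below, a server may compute its answer from the whole database, whereas~\cite{dapac} lets it use only the messages matching the verified attribute. In (iii) we restore that restriction.

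(i) Without collusion, the capacity is $\frac1{2N}$ up to an error that is exponentially small in $N(K-1)$. The scheme is explicit and downloads two symbols per server, whatever the value of $K$. It uses about $2N$ symbols of common randomness per message symbol, once and for all.

(ii) We treat together an arbitrary collusion pattern among the servers, coalitions of users, and captured servers. A linear program gives the capacity up to a factor that tends to one as $K\to\infty$, for fixed $N$ and fixed coalition size. For example, if any $N-1$ servers may collude and users act alone, the capacity tends to $\frac{1}{N2^{N-1}}$.

(iii) Under the restriction of~\cite{dapac}, and without collusion, we obtain a reusable scheme of rate $\frac{1}{2K+2N-2}$ and show that it is optimal within a factor of two. Thus $2N-2$ symbols beyond the download of~\cite{dapac} suffice for both reuse and protection from dishonest users.

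One observation drives the results. Suppose that a user knows all the answers available to him, and is then shown the answer that one server gave to a person with a different value of that attribute. The server could not tell whether that person shared all the user's other attributes. So this one answer must unlock the message of the user's neighbor in $[K]^N$, in addition to serving its true recipient. The converse proofs count the messages unlocked in this way. The schemes provide room for exactly these messages, by letting the decoding coefficients depend on the attributes that a server does not see.

Section~\ref{sec:model} gives the model and Section~\ref{sec:results} states the results. The schemes are described in Section~\ref{sec:ach}, and all proofs are in Section~\ref{sec:proofs}.

\section{System Model}
\label{sec:model}
There are $N\ge2$ servers and $N$ attributes, each with values in $[K]$, where $K\ge2$. Let $\cV=[K]^N$. The database $\cW=(W^{\bv})_{\bv\in\cV}$ consists of independent messages, uniform on a common alphabet, with $H(W^{\bv})=L>0$. For $G\subseteq\cV$ we write $W^G=(W^{\bv})_{\bv\in G}$. The servers share a random variable $\cC$, which is independent of $\cW$, hidden from the users, and \emph{drawn only once}. All alphabets are finite.

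A user with attribute vector $\bv$ generates random queries $Q^{\bv}=(Q_1^{\bv},\dots,Q_N^{\bv})$, independently of $(\cW,\cC)$. Server $n$ verifies $v_n$, which cannot be forged, and returns
\begin{equation}
A_n^{\bv}=f_{n,v_n}(Q_n^{\bv},\cW,\cC),
\end{equation}
where the functions $f_{n,k}$ are fixed by the scheme. A subscript $S\subseteq[N]$ denotes the tuple of components in $S$. The \emph{table} of Server $n$ for the value $k$ is the list of its answers to all possible queries,
\begin{equation}
X_{n,k}=\big(f_{n,k}(q,\cW,\cC)\big)_{q}.
\end{equation}
By asking every query, a user with vector $\bv$ learns $X_{\bv}=(X_{n,v_n})_{n\in[N]}$. No strategy, adaptive or not, gives him more.

A \emph{box} is a set $B=B_1\times\dots\times B_N$ with nonempty $B_n\subseteq[K]$, and its \emph{profile} is $(|B_1|,\dots,|B_N|)$. Put $X_B=(X_{n,k}:n\in[N],\,k\in B_n)$. This is what a coalition can learn if its members hold the values $B_n$ of attribute $n$. The coalition can present any vector in $B$, so it cannot be denied $W^B$.

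Boxes also describe captured servers. The data owner can compute the tables himself and give Server $n$ only $X_{n,1},\dots,X_{n,K}$. Capturing such a server then amounts to $B_n=[K]$.

The threats are specified by two objects. The first is a family $\cT$ of sets of servers that may collude against the user. It contains all singletons and is closed under taking subsets. The second is a nonempty set $\Theta\subseteq[K]^N\setminus\{(K,\dots,K)\}$ of profiles. Let $\mathcal B$ be the set of all boxes with profile in $\Theta$.

\textbf{Access control}: For all $\bv\in\cV$ and all $B\in\mathcal B$,
\begin{align}
[\textit{Correctness}]\quad & H(W^{\bv}\mid Q^{\bv},A^{\bv})=0,\label{eq:corr}\\
[\textit{Reusable Data Secrecy}]\quad & I(W^{\cV\setminus B};X_B\mid W^B)=0.\label{eq:sec}
\end{align}
Since the messages are independent, \eqref{eq:sec} says that $W^{\cV\setminus B}$ is independent of $(X_B,W^B)$.

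\textbf{Privacy}: For all $S\in\cT$ and all $\bu,\bv\in\cV$ with $\bu_S=\bv_S$,
\begin{equation}
[\textit{Privacy}]\quad Q_S^{\bu}\text{ and }Q_S^{\bv}\text{ have the same distribution.}\label{eq:priv}
\end{equation}

The \emph{load} of Server $n$, the normalized download and the rate are
\begin{equation}
d_n=\max_{\bv}\frac{H(A_n^{\bv}\mid Q_n^{\bv})}{L},\qquad D=\sum_{n=1}^Nd_n,\qquad R=\frac1D.
\end{equation}
By \eqref{eq:priv}, the $n$-th entropy depends only on $v_n$, so $D$ is the download of the worst attribute vector. Our schemes have answers of fixed length, and we count that length. Hence all bounds below also hold if the download is measured by length, or by $H(A_n^{\bv})$ as in~\cite{dapac}.

\begin{Definition}
The capacity $C$ of reusable DAPAC is the supremum of $R$ over all message alphabets and all schemes satisfying \eqref{eq:corr}--\eqref{eq:priv}. In the \emph{basic setting}, $\cT$ consists of the sets of size at most one and $\Theta=\{(1,\dots,1)\}$, so that neither servers nor users collude.
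\end{Definition}

\begin{Definition}
A scheme is \emph{local} if each $f_{n,k}$ depends on $\cW$ only through the messages $W^{\bu}$ with $u_n=k$. This is the restriction made in~\cite{dapac}. We write $C_{\mathsf{loc}}$ for the capacity over local schemes.
\end{Definition}

\section{Main Results}
\label{sec:results}
Theorem~\ref{th:basic} treats the basic setting and Theorem~\ref{th:general} treats general threats. Neither assumes locality. Theorem~\ref{th:local} concerns local schemes, and Theorem~\ref{th:rand} concerns the common randomness.

\begin{Theorem}\label{th:basic}
In the basic setting, for all $N,K\ge2$,
\begin{equation}
2N-\frac{N}{\binom{N(K-1)}{\lfloor N/2\rfloor(K-1)}}\;\le\;\frac1C\;\le\;2N.
\label{eq:basic}
\end{equation}
In particular, $0\le 2N-\frac1C\le N2^{-\lfloor N/2\rfloor(K-1)}$.
\end{Theorem}
\begin{IEEEproof}
The scheme is given in Section~\ref{sec:ach-basic}. Its analysis and the converse are in Section~\ref{sec:pf-basic}.
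\end{IEEEproof}

\begin{Remark}
For $N=K=4$, the optimal download lies between $7.99$ and $8$, while the baseline of~\cite{dapac} downloads $256$. In general the gain over the baseline is $K^{N-1}/2$. It is bought with upload, which the rate ignores: each query has $K^N$ field symbols. For long messages one query serves all symbol positions, with independent common randomness for each position.
\end{Remark}

\begin{Remark}
Condition \eqref{eq:sec} means that the law of $X_B$ given $\cW=w$ depends only on $w^B$. Our schemes therefore remain correct and secret for every assignment of messages, including one with repetitions. Any policy that gives each attribute vector one file, or a dummy file, is thus enforced at rate $\frac1{2N}$ in the basic setting. The converse bounds concern independent messages only.
\end{Remark}

For a profile $\bt$, let $\mathcal N_{\bt}=\{n:t_n<K\}$. For $V\subseteq\mathcal N_{\bt}$, define
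\begin{equation}
g_{\bt}(V)=\mathbf 1[V\notin\cT]+\sum_{\substack{J\in\cT\\ \emptyset\ne J\subseteq V}}\ \prod_{n\in[N]\setminus J}t_n .
\end{equation}
Let $D^*$ be the minimum of $\sum_nd_n$ over nonnegative vectors $(d_1,\dots,d_N)$ such that
\begin{equation}
\sum_{n\in V\setminus S}d_n\ \ge\ g_{\bt}(V)-g_{\bt}(S)
\qquad\text{for all }\bt\in\Theta,\ S\in\cT,\ S\subsetneq V\subseteq\mathcal N_{\bt}.
\label{eq:lp}
\end{equation}
Finally, let $\kappa=\min\{K-t_n:\bt\in\Theta,\ n\in\mathcal N_{\bt}\}$.

\begin{Theorem}\label{th:general}
Let $N$, $K$, $\cT$ and $\Theta$ be arbitrary. For every nonnegative rational solution of \eqref{eq:lp}, there is a linear scheme whose loads are at most $d_1,\dots,d_N$. Conversely, the loads of every scheme satisfy
\begin{equation}
\sum_{n\in V\setminus S}d_n+\frac1\kappa\Big(\sum_{n\in S}d_n-g_{\bt}(S)\Big)\ \ge\ g_{\bt}(V)-g_{\bt}(S)
\label{eq:conv}
\end{equation}
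for all $\bt,S,V$ as in \eqref{eq:lp}. Consequently,
\begin{equation}
\frac1{D^*}\ \le\ C\ \le\ \Big(1+\frac N\kappa\Big)\frac1{D^*}.
\label{eq:general}
\end{equation}
\end{Theorem}
\begin{IEEEproof}
See Sections~\ref{sec:ach-general} and~\ref{sec:pf-general}.
\end{IEEEproof}

The program has a closed form in the two most natural cases, as we show in Section~\ref{sec:pf-cor}.

\begin{Corollary}\label{cor}
(i) Suppose that any $T$ servers may collude, where $2\le T\le N-1$, and that $\Theta=\{(1,\dots,1)\}$. Then
\begin{equation}
\lim_{K\to\infty}\frac1C=D^*=\frac{N}{N-T}\left(\sum_{j=0}^{T}\binom Nj-2^T+1\right).
\end{equation}

(ii) Suppose that $\cT$ consists of the sets of size at most one. Let $\Theta$ consist of the profiles with at most $M$ entries equal to $K$ and all other entries at most $t$, where $0\le M\le N-2$ and $1\le t<K$. Then
\begin{equation}
D^*=N\big(K^Mt^{N-M-1}+1\big),
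\end{equation}
and $CD^*\to1$ as $K\to\infty$ with $N$, $M$ and $t$ fixed.
\end{Corollary}

\begin{Remark}
The three threats have different prices.

(i) Collusion of servers leaves the download bounded in $K$. For $T=N-1$, it tends to $N2^{N-1}$.

(ii) So does the pooling of $t$ values per attribute, for which the download tends to $N(t^{N-1}+1)$. This price is due to the anonymity of the users. If they carry verified identifiers, as in~\cite{chase}, one can run the scheme of Theorem~\ref{th:basic} with an independent $\cC$ for each identifier. A coalition then learns only its members' messages.

(iii) Each captured server adds a power of $K$. If any $N-1$ servers may be captured, then \eqref{eq:conv} with $S=\emptyset$ and $V=\{n\}$ gives $d_n\ge K^{N-1}$. The baseline of~\cite{dapac} is exactly optimal in that case.
\end{Remark}

\begin{Theorem}\label{th:local}
In the basic setting, for all $N,K\ge2$,
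\begin{equation}
K+N-1\ \le\ \frac1{C_{\mathsf{loc}}}\ \le\ 2(K+N-1).
\end{equation}
\end{Theorem}

\begin{Theorem}\label{th:rand}
In the basic setting, every scheme has $H(\cC)\ge(K^{N-1}-1)L$, whatever its rate. The scheme of Theorem~\ref{th:basic} has $H(\cC)=\big((2N-1)K^N+NK\big)L$.
\end{Theorem}

These two theorems are proved in Sections~\ref{sec:pf-local} and~\ref{sec:pf-rand}. We do not close the gaps in them, and we do not determine the exact capacity for general finite $K$.

\section{Achievable Algorithms}
\label{sec:ach}
We begin with two servers, where the idea is easiest to see.

\textit{\textbf{Motivating Example:}} Let $N=2$, and view $[K]$ as a subset of a finite field $\F$. Each message is one symbol of $\F$. Draw uniform keys $z_{1,k}$ and $z_{2,k}$ for $k\in[K]$. For each $\bu=(u_1,u_2)$, draw a polynomial $P^{\bu}(x,y)$ of degree at most one in each variable, uniformly subject to
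\[
P^{\bu}(u_1,u_2)+z_{1,u_1}+z_{2,u_2}=W^{\bu}.
\]
The user with vector $(i,j)$ sends $q_1,q_2\in\F^{\cV}$, each uniform, whose sum is the unit vector at $(i,j)$. The servers return the affine polynomials
\[
z_{1,i}+\sum_{\bu}q_1(\bu)P^{\bu}(i,y)
\qquad\text{and}\qquad
z_{2,j}+\sum_{\bu}q_2(\bu)P^{\bu}(x,j).
\]
The user evaluates the first at $y=j$ and the second at $x=i$. The two values add up to $W^{(i,j)}$. He has downloaded four symbols, so the rate is $\frac14$ for every $K$.

With unlimited queries he learns $z_{1,i}$, $z_{2,j}$, and every $P^{\bu}$ on the lines $x=i$ and $y=j$. Adding a multiple of $(x-i)(y-j)$ to $P^{\bu}$ changes none of this. It does change $W^{\bu}$ if $u_1\ne i$ and $u_2\ne j$, so these messages stay hidden. Each remaining message other than his own is hidden by a separate key, $z_{1,u_1}$ or $z_{2,u_2}$, that he never sees.

\subsection{The Scheme for the Basic Setting}
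\label{sec:ach-basic}
For general $N$, an alternating matrix lets us keep two symbols per server. Let $\F_0$ be a finite field with at least $\max\{N,K\}$ elements. Let $\F=\F_0(\xi)$, with $\xi\ne0$, be an extension of degree $2N-3$. Each message is one symbol of $\F$. Fix distinct $c_1,\dots,c_N\in\F_0$ and distinct $\sigma_1,\dots,\sigma_K\in\F_0$. Define
\[
\alpha_n(k)=\sigma_k\xi^n,\qquad \alpha(\bv)=(\alpha_n(v_n))_{n\in[N]},\qquad
\Omega_{nm}=\begin{cases}(c_n-c_m)^{-1},&n\ne m,\\ 0,&n=m.\end{cases}
\]
For all $x,x'\in\F^N$, pairing the terms $(n,m)$ and $(m,n)$ gives
\begin{equation}
x^{\top}\Omega x=0,\qquad x^{\top}\Omega x'+x'^{\top}\Omega x=0,\qquad
\sum_nc_nx_n(\Omega x)_n=\sum_{n<m}x_nx_m.
\label{eq:omega}
\end{equation}

The scheme has a key $z_{n,k}\in\F$ for each pair $(n,k)$, and variables $\rho^{\bu}\in\F$ and $r^{\bu},s^{\bu}\in\F^N$ for each $\bu\in\cV$. They define vectors $a_{n,k},b_{n,k}\in\F^{\cV}$ by
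\begin{equation}
a_{n,k}(\bu)=s_n^{\bu}-\alpha_n(k)\,(\Omega r^{\bu})_n,\qquad
b_{n,k}(\bu)=r_n^{\bu}-\alpha_n(k)\,\rho^{\bu}.
\label{eq:ab}
\end{equation}
We also put
\begin{equation}
y_n(\bu,\bv)=a_{n,v_n}(\bu)-(\Omega\alpha(\bv))_n\,b_{n,v_n}(\bu).
\end{equation}
For each $\bu$, the variables are tied to the database by the two equations
\begin{equation}
\sum_ns_n^{\bu}=0,\qquad
W^{\bu}=\sum_nc_n\,y_n(\bu,\bu)+\sum_nz_{n,u_n}.
\label{eq:init}
\end{equation}
The coefficients of $(s_1^{\bu},s_2^{\bu})$ in these equations are $(1,1)$ and $(c_1,c_2)$. Since $c_1\ne c_2$, the equations determine $s_1^{\bu}$ and $s_2^{\bu}$ from $W^{\bu}$ and the other variables. Algorithm~\ref{alg:init} is run once. Algorithms~\ref{alg:user} and~\ref{alg:server} are run at each retrieval.

\begin{algorithm}[htb]
\caption{Initializing Algorithm}
\label{alg:init}
\begin{algorithmic}[1]
\STATE Draw all $z_{n,k}$, $\rho^{\bu}$, $r^{\bu}$ and $s_3^{\bu},\dots,s_N^{\bu}$ independently and uniformly. They form $\cC$.
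\STATE For each $\bu\in\cV$, solve \eqref{eq:init} for $s_1^{\bu}$ and $s_2^{\bu}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{User Side Algorithm, for the attribute vector $\bv$}
\label{alg:user}
\begin{algorithmic}[1]
\STATE Draw $h\in\F^{\cV}$ uniformly. Let $e_{\bv}$ be the unit vector at $\bv$.
\STATE Prove $v_n$ to Server $n$, send it $Q_n=h+c_ne_{\bv}$, and receive $(A_{n,1},A_{n,2})$.
\STATE Output $\sum_n\big(A_{n,1}-(\Omega\alpha(\bv))_nA_{n,2}\big)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Server Side Algorithm, at Server $n$}
\label{alg:server}
\begin{algorithmic}[1]
\STATE Verify the value $k$ of attribute $n$, and accept any query $q\in\F^{\cV}$.
\STATE Return $A_{n,1}=q\cdot a_{n,k}+z_{n,k}$ and $A_{n,2}=q\cdot b_{n,k}$.
\end{algorithmic}
\end{algorithm}

\subsection{The Scheme for General Threats}
\label{sec:ach-general}
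The next definition lists the messages that a coalition with box $B$ could decode if it saw the answers given to user $\bv$ by the servers in $U$. It is used in both directions of Theorem~\ref{th:general}.

\begin{Definition}\label{def:G}
For a box $B$ and $\bu\in\cV$, let $V_B(\bu)=\{n:u_n\notin B_n\}$. Fix $B$ and $\bv$, and let $V=V_B(\bv)$. For $U\subseteq V$, the set $G(U)=G_{B,\bv}(U)$ consists of:

(a) every $\bu$ such that $\emptyset\ne V_B(\bu)\subseteq U$, $V_B(\bu)\in\cT$, and $u_n=v_n$ for all $n\in V_B(\bu)$;

(b) the vector $\bv$ itself, if $U=V$ and $V\notin\cT$.
\end{Definition}

The sets $G(U)$ are disjoint from $B$ and increase with $U$. If $\bv\notin B$, then $\bv\in G(V)$. Let $\bt$ be the profile of $B$. Counting the vectors in (a) according to $J=V_B(\bu)$ gives
\begin{equation}
|G(U)|\le g_{\bt}(U),\quad\text{with equality if }U\in\cT\text{ or }U=V.
\label{eq:count}
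\end{equation}
For $S\in\cT$ with $S\subseteq V$, we have
\begin{equation}
G(S)=\{\bu\in G(V):V_B(\bu)\subseteq S\},
\label{eq:GS}
\end{equation}
and this set depends on $\bv$ only through $\bv_S$.

Let $(d_n)$ be a nonnegative rational solution of \eqref{eq:lp}. Choose an integer $\ell\ge1$ such that every $\ell d_n$ is an integer. The messages lie in $\F^{\ell}$ for a finite field $\F$. The scheme uses public matrices $\Lambda_{n,\bu}\in\F^{\ell\times\ell d_n}$, for $n\in[N]$ and $\bu\in\cV$. The field and the matrices are chosen in Lemma~\ref{lem:rank}.

\emph{Initialization.} Each $\bu$ lies outside some box of $\mathcal B$. Independently for each $\bu$, split $W^{\bu}$ into uniform additive shares, one for each such box:
\[
W^{\bu}=\sum_{B\in\mathcal B:\ \bu\notin B}R_B^{\bu}.
\]
The common randomness consists of all but one of the shares of each message. Let $R_B$ be the column vector that stacks the shares $R_B^{\bu}$ for $\bu\notin B$. Let $E_B^{\bu}$ be the selection matrix with $E_B^{\bu}R_B=R_B^{\bu}$.

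\emph{Server side.} For the verified value $k$, a query to Server $n$ is any list of matrices $\Phi_{n,B}$ with $\ell d_n$ rows, one for each $B\in\mathcal B$ with $k\notin B_n$. The answer is
\begin{equation}
A_n=\sum_{B\in\mathcal B:\ k\notin B_n}\Phi_{n,B}R_B.
\label{eq:genans}
\end{equation}

\emph{User side.} Independently for each $B\in\mathcal B$ with $\bv\notin B$, the user draws $(\Phi_{n,B})_{n\in V_B(\bv)}$ uniformly from the solutions of
\begin{equation}
\sum_{n\in V_B(\bu)}\Lambda_{n,\bu}\Phi_{n,B}=E_B^{\bu}
\qquad\text{for all }\bu\in G_{B,\bv}(V_B(\bv)).
\label{eq:system}
\end{equation}
He sends $\Phi_{n,B}$ to Server $n$ and outputs $\sum_n\Lambda_{n,\bv}A_n$.

Only the equation for $\bu=\bv$ is needed for decoding. The other equations make the queries equally suitable for the other users whom the colluding servers must not be able to rule out. This scheme has much longer queries and much more common randomness than the first one.

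\section{Proofs}
\label{sec:proofs}
The converse proofs use two elementary facts.

(F1) The queries are independent of $(\cW,\cC)$. Consider an entropy or mutual information, conditioned on $Q^{\bv}$, that otherwise involves only $A_S^{\bv}$ and functions of $(\cW,\cC)$. It does not change if $Q^{\bv}$ is replaced by $Q_S^{\bv}$. If $S\in\cT$, then by \eqref{eq:priv} it also does not change if the user is replaced by another one with the same $\bv_S$.

(F2) If $Y_1,\dots,Y_m$ are independent given $Z$, then for any $A$ we have $\sum_iI(Y_i;A\mid Z)\le H(A\mid Z)$ and $I(Y_1;A\mid Z)\le I(Y_1;A\mid Z,Y_2)$.

The following lemma is the observation made in the introduction.

\begin{Lemma}\label{lem:complete}
Let $S\in\cT$ and let $B$ be a box. Suppose that $\bu_S=\bv_S$ and that $u_n\in B_n$ for all $n\notin S$. Then, in every scheme, $W^{\bu}$ is a function of $(Q_S^{\bv},A_S^{\bv},X_B)$.
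\end{Lemma}
\begin{IEEEproof}
By \eqref{eq:priv}, each value $q_S$ in the support of $Q_S^{\bv}$ extends to a value $q$ in the support of $Q^{\bu}$. Fix one extension for each $q_S$. When $Q_S^{\bv}=q_S$, user $\bu$ with queries $q$ would receive $A_S^{\bv}$ from the servers in $S$, and entries of $X_B$ from the other servers. The queries are independent of $(\cW,\cC)$, so by \eqref{eq:corr} these answers and $q$ determine $W^{\bu}$ with probability one.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:basic}}
\label{sec:pf-basic}
The scheme of Section~\ref{sec:ach-basic} downloads $2N$ symbols to retrieve one. We check the constraints and then prove the converse.

1) \textbf{Access Control:}

\textbf{Correctness:} Write $\alpha=\alpha(\bv)$. For every $\bu$, equations \eqref{eq:omega}, \eqref{eq:ab} and \eqref{eq:init} give
\[
\sum_ny_n(\bu,\bv)=\sum_ns_n^{\bu}-\alpha^{\top}\Omega r^{\bu}-(r^{\bu})^{\top}\Omega\alpha+\rho^{\bu}\alpha^{\top}\Omega\alpha=0.
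\]
The output of Algorithm~\ref{alg:user} is therefore
\[
\sum_{\bu}h(\bu)\sum_ny_n(\bu,\bv)+\sum_nc_ny_n(\bv,\bv)+\sum_nz_{n,v_n}=W^{\bv}.
\]

\textbf{Data Secrecy:} Let $\mathcal Z$ be the vector space of all tuples $Z=(z,\rho,r,s)$ with $\sum_ns_n^{\bu}=0$ for every $\bu$. Algorithm~\ref{alg:init} is a linear bijection from the values of $(\cW,\cC)$ to $\mathcal Z$. Thus $Z$ is uniform on $\mathcal Z$, and the messages are the linear functions of $Z$ given by \eqref{eq:init}.

Fix $\bv$. Both $X_{\bv}$ and $W^{\bv}$ are functions of
\[
\Gamma(Z)=(z_{n,v_n},a_{n,v_n},b_{n,v_n})_{n\in[N]},
\]
and $\Gamma$ is linear. It suffices to show that $Z\mapsto W^{\cV\setminus\{\bv\}}$ maps $\ker\Gamma$ onto $\F^{\cV\setminus\{\bv\}}$. These messages are then uniform given $\Gamma(Z)$, which implies \eqref{eq:sec}. We show that the image contains every unit vector $e_{\bu}$ with $\bu\ne\bv$.

(i) Let $\bu$ differ from $\bv$ in at least two coordinates. Set
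\[
\rho^{\bu}=1,\qquad r^{\bu}=\alpha(\bv),\qquad s_n^{\bu}=\alpha_n(v_n)\,(\Omega\alpha(\bv))_n,
\]
and set all other variables to zero. This tuple is in $\mathcal Z$ by \eqref{eq:omega}, and in $\ker\Gamma$ by \eqref{eq:ab}. All messages other than $W^{\bu}$ vanish on it. With $x=\alpha(\bv)-\alpha(\bu)$, we have $a_{n,u_n}(\bu)=x_n(\Omega\alpha(\bv))_n$ and $b_{n,u_n}(\bu)=x_n$. Hence $y_n(\bu,\bu)=x_n(\Omega x)_n$, and by \eqref{eq:omega},
\[
W^{\bu}=\sum_{n<m}x_nx_m
=\xi^3\sum_{n<m}(\sigma_{v_n}-\sigma_{u_n})(\sigma_{v_m}-\sigma_{u_m})\,\xi^{n+m-3}.
\]
The last sum is a polynomial in $\xi$ over $\F_0$ of degree at most $2N-4$. It is not the zero polynomial, because its lowest term comes only from the first two coordinates in which $\bu$ and $\bv$ differ. Since $\xi$ has degree $2N-3$ over $\F_0$, we get $W^{\bu}\ne0$. So $e_{\bu}$ is in the image.

(ii) Let $\bu$ differ from $\bv$ only in coordinate $n$. Set $z_{n,u_n}=1$ and all other variables to zero. This tuple is in $\ker\Gamma$, and its image is the sum of all $e_{\bu'}$ with $u'_n=u_n$. Every such $\bu'$ other than $\bu$ is covered by (i). So $e_{\bu}$ is in the image too.

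2) \textbf{Privacy:} Each $Q_n$ is uniform on $\F^{\cV}$, for every $\bv$.

3) \textbf{Converse:} Take any scheme with download $D$. Run $N$ independent copies of it on $N$ parts of the messages, shifting the roles of the servers and attributes cyclically from one copy to the next. The combined scheme satisfies \eqref{eq:corr}--\eqref{eq:priv}, and each of its loads is at most $D/N$. We work with this scheme and put $\delta_0=2-D/N$.

Fix $\bv$. For a pair $p=(n,k)$ with $k\ne v_n$, let $\bv[p]$ be $\bv$ with coordinate $n$ changed to $k$. For pairs $p,p'$ at different servers, define $\bv[p,p']$ by making both changes. Let $(Q_p,A_p)$ be the query and answer at Server $n$ for a user whose $n$-th attribute is $k$. By \eqref{eq:priv}, their joint law with $(\cW,\cC)$ does not depend on his other attributes.

Let $Y$ consist of $X_{\bv}$ and all the messages $W^{\bv[p]}$. For a set $\mathcal E$ of vectors at Hamming distance two from $\bv$, define
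\[
\delta(p,\mathcal E)=1-\frac1LH(A_p\mid Q_p,Y,W^{\mathcal E}).
\]
This quantity is at most $1$ and is nondecreasing in $\mathcal E$.

By Lemma~\ref{lem:complete}, $W^{\bv[p]}$ is a function of $(Q_p,A_p,X_{\bv})$. By \eqref{eq:sec}, it is independent of $(Q_p,X_{\bv})$. Therefore
\begin{equation}
d_nL\ \ge\ H(A_p\mid Q_p,X_{\bv})=L+H(A_p\mid Q_p,X_{\bv},W^{\bv[p]}),
\label{eq:one}
\end{equation}
which gives
\begin{equation}
\delta(p,\emptyset)\ge\delta_0.
\label{eq:base}
\end{equation}

Next let $\bu=\bv[p,p']\notin\mathcal E$, and consider a retrieval by user $\bu$. His answers other than $A_p$ and $A_{p'}$ are entries of $X_{\bv}$. Thus $W^{\bu}$ is a function of $(Q^{\bu},A_p,A_{p'},Y)$, while by \eqref{eq:sec} it is independent of $(Q^{\bu},Y,W^{\mathcal E})$. Using (F1),
\begin{align*}
H(A_p\mid Q_p,Y,W^{\mathcal E})+H(A_{p'}\mid Q_{p'},Y,W^{\mathcal E})
&\ge H(A_p,A_{p'}\mid Q^{\bu},Y,W^{\mathcal E})\\
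&=L+H(A_p,A_{p'}\mid Q^{\bu},Y,W^{\mathcal E\cup\{\bu\}})\\
&\ge L+H(A_p\mid Q_p,Y,W^{\mathcal E\cup\{\bu\}}).
\end{align*}
The same holds with $p$ and $p'$ exchanged. Hence
\begin{equation}
\min\big\{\delta(p,\mathcal E\cup\{\bu\}),\ \delta(p',\mathcal E\cup\{\bu\})\big\}\ \ge\ \delta(p,\mathcal E)+\delta(p',\mathcal E).
\label{eq:add}
\end{equation}

List the pairs at the first $\lfloor N/2\rfloor$ servers as $p_1,\dots,p_\beta$, and the remaining pairs as $p'_1,\dots,p'_\gamma$. Here $\beta=\lfloor N/2\rfloor(K-1)$ and $\beta+\gamma=N(K-1)$. Let
\[
\mathcal E_{i,j}=\{\bv[p_{i'},p'_{j'}]:1\le i'\le i,\ 1\le j'\le j\}.
\]
We claim that $\delta(p_i,\mathcal E_{i,j})$ for $i\ge1$, and $\delta(p'_j,\mathcal E_{i,j})$ for $j\ge1$, are at least $\binom{i+j}{i}\delta_0$. If $i=0$ or $j=0$, this is \eqref{eq:base}. Otherwise, apply \eqref{eq:add} with $\bu=\bv[p_i,p'_j]$ and $\mathcal E=\mathcal E_{i,j}\setminus\{\bu\}$. This set contains $\mathcal E_{i,j-1}$ and $\mathcal E_{i-1,j}$. By monotonicity and induction on $i+j$, both quantities are at least
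\[
\delta(p_i,\mathcal E_{i,j-1})+\delta(p'_j,\mathcal E_{i-1,j})
\ge\left[\binom{i+j-1}{i}+\binom{i+j-1}{i-1}\right]\delta_0=\binom{i+j}{i}\delta_0.
\]
This proves the claim. Taking $(i,j)=(\beta,\gamma)$ gives $\binom{\beta+\gamma}{\beta}(2-D/N)\le1$, which is the lower bound in \eqref{eq:basic}. Finally, $\binom{\beta+\gamma}{\beta}\ge2^{\beta}$ because $\gamma\ge\beta$.

\subsection{Proof of Theorem~\ref{th:general}}
\label{sec:pf-general}
We first choose the matrices $\Lambda_{n,\bu}$. The inequalities \eqref{eq:lp} enter as Hall's condition.

\begin{Lemma}\label{lem:rank}
There are a finite field $\F$ and matrices $\Lambda_{n,\bu}$ with the following property. Let $B\in\mathcal B$, $\bv\notin B$ and $V=V_B(\bv)$, and let $S\in\cT$ with $S\subseteq V$. Form the block matrix with block rows $\bu\in G(V)\setminus G(S)$ and block columns $n\in V\setminus S$, whose block is $\Lambda_{n,\bu}$ if $n\in V_B(\bu)$ and zero otherwise. Then this matrix has full row rank.
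\end{Lemma}
\begin{IEEEproof}
Treat the entries of all the $\Lambda_{n,\bu}$ as distinct indeterminates, and fix $B$, $\bv$ and $S$. Let $\bt$ be the profile of $B$. Join a scalar row to a scalar column if their entry is nonzero.

Take a nonempty set of scalar rows, and let $\mathcal U$ be the set of block rows that it meets. Put $U=S\cup\bigcup_{\bu\in\mathcal U}V_B(\bu)$. By \eqref{eq:GS}, we have $S\subsetneq U\subseteq V\subseteq\mathcal N_{\bt}$. The chosen rows have exactly $\ell\sum_{n\in U\setminus S}d_n$ neighbors. By Definition~\ref{def:G}, $\mathcal U\subseteq G(U)\setminus G(S)$. So \eqref{eq:count} and \eqref{eq:lp} bound the number of chosen rows by
\[
\ell|\mathcal U|\le\ell\big(g_{\bt}(U)-g_{\bt}(S)\big)\le\ell\sum_{n\in U\setminus S}d_n.
\]
By Hall's theorem, some matching covers all the rows. The minor on the matched columns is a nonzero polynomial over every field, because different matchings contribute different monomials.

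Multiply these minors over the finitely many triples $(B,\bv,S)$. Over a field with more elements than its degree, the product is nonzero at some point. That point defines the matrices.
\end{IEEEproof}

With $S=\emptyset$, the lemma shows that \eqref{eq:system} is solvable, so the scheme is well defined. Server $n$ returns $\ell d_n$ symbols for a message of $\ell$ symbols, as required.

1) \textbf{Access Control:}

\textbf{Correctness:} For each $B\in\mathcal B$ with $\bv\notin B$, the system \eqref{eq:system} includes the equation for $\bu=\bv$. Hence
\[
\sum_n\Lambda_{n,\bv}A_n=\sum_{B:\ \bv\notin B}\ \sum_{n\in V_B(\bv)}\Lambda_{n,\bv}\Phi_{n,B}R_B=\sum_{B:\ \bv\notin B}R_B^{\bv}=W^{\bv}.
\]

\textbf{Data Secrecy:} If $k\in B_n$, the answer \eqref{eq:genans} does not involve $R_B$, whatever the query. Thus $X_B$ is a function of $(R_{B'})_{B'\ne B}$. This collection lacks one additive share of every $W^{\bu}$ with $\bu\notin B$. Since different messages are shared independently, $W^{\cV\setminus B}$ is independent of $\big((R_{B'})_{B'\ne B},W^B\big)$. This gives \eqref{eq:sec}.

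2) \textbf{Privacy:} Let $S'\in\cT$. The matrices for different boxes are independent, so it is enough to consider one box $B$. The servers in $S'$ receive $(\Phi_{n,B})_{n\in S}$, where $V=V_B(\bv)$ and $S=S'\cap V$. The set $S$ belongs to $\cT$ and is determined by $B$ and $\bv_{S'}$. If it is empty, there is nothing to prove.

By \eqref{eq:GS}, the equations of \eqref{eq:system} indexed by $G(S)$ involve only $(\Phi_{n,B})_{n\in S}$, and they depend on $\bv$ only through $\bv_S$. Fix any solution of these equations. The other equations then form a linear system in $(\Phi_{n,B})_{n\in V\setminus S}$, whose coefficient matrix is the one in Lemma~\ref{lem:rank}. It has full row rank, so the number of solutions is positive and does not depend on the solution that was fixed. Therefore $(\Phi_{n,B})_{n\in S}$ is uniform on the solutions of the equations indexed by $G(S)$. Its law depends on $\bv$ only through $\bv_{S'}$, which proves \eqref{eq:priv}.

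3) \textbf{Converse:} Take any scheme. Fix $\bt$, $S$ and $V$ as in \eqref{eq:lp}, and a box $B$ with profile $\bt$. Each coordinate $n\in V$ has at least $\kappa$ values outside $B_n$. So we can choose vectors $\bv^1,\dots,\bv^\kappa$ with $V_B(\bv^i)=V$ that agree on $S$ and are pairwise different in every coordinate of $V\setminus S$.

The set $G_0=G_{B,\bv^i}(S)$ does not depend on $i$. For $i\in[\kappa]$, let $G_i=G_{B,\bv^i}(V)\setminus G_0$. By \eqref{eq:count},
\[
|G_0|=g_{\bt}(S),\qquad |G_i|=g_{\bt}(V)-g_{\bt}(S).
\]
Each $\bu\in G_i$ with $i\ge1$ agrees with $\bv^i$ on $V_B(\bu)$, and by \eqref{eq:GS} this set meets $V\setminus S$. Hence $G_0,G_1,\dots,G_\kappa$ are pairwise disjoint. They lie outside $B$, so by \eqref{eq:sec} their messages remain independent and uniform given $X_B$ and the queries.

Consider a retrieval by $\bv^i$, with queries $Q$ and answers $A$. Every message in $G_i$ is a function of $(Q,A_V,X_B)$. For a vector $\bu$ of type (a) in Definition~\ref{def:G}, this is Lemma~\ref{lem:complete} applied to the set $V_B(\bu)$. For $\bv^i$ itself it follows from \eqref{eq:corr}, since the answers from outside $V$ are entries of $X_B$. By the chain rule and (F1),
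\begin{align}
\big(g_{\bt}(V)-g_{\bt}(S)\big)L&=I(W^{G_i};A_V\mid Q,X_B)\nonumber\\
&\le I(W^{G_i};A_S\mid Q_S,X_B)+L\sum_{n\in V\setminus S}d_n.
\label{eq:step1}
\end{align}

By \eqref{eq:priv}, the joint law of $(Q_S,A_S,\cW,\cC)$ is the same for all $i$. We may therefore add the mutual informations, and (F2) gives
\begin{equation}
\sum_{i=0}^{\kappa}I(W^{G_i};A_S\mid Q_S,X_B)\le H(A_S\mid Q_S)\le L\sum_{n\in S}d_n.
\label{eq:step2}
\end{equation}
By Lemma~\ref{lem:complete}, the term with $i=0$ equals $g_{\bt}(S)L$. Averaging \eqref{eq:step1} over $i\in[\kappa]$ and applying \eqref{eq:step2} proves \eqref{eq:conv}.

The second term of \eqref{eq:conv} is at most $D/\kappa$, and $V\setminus S$ is nonempty. So the vector $(d_n+D/\kappa)_{n\in[N]}$ satisfies \eqref{eq:lp}, and $(1+N/\kappa)D\ge D^*$. On the other hand, the program has integer coefficients and hence a rational optimal solution, which our scheme achieves. This proves \eqref{eq:general}.

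\subsection{Proof of Corollary~\ref{cor}}
\label{sec:pf-cor}
(i) The program is invariant under permutations of the servers, so it has an optimal solution with equal loads. Here $g_{\bt}(V)$ depends only on $i=|V|$ and equals $g(i)=\mathbf 1[i>T]+\sum_{j=1}^T\binom ij$. Thus
\[
D^*=N\max_{0\le i\le T,\ i<i'\le N}\frac{g(i')-g(i)}{i'-i}.
\]
The increment $g(i+1)-g(i)$ is $\mathbf 1[i=T]+\sum_{j=0}^{T-1}\binom ij$. It equals $2^i$ for $i\le T$. At $i=T+1$ it equals $2^{T+1}-T-2$, which is at least $2^T$ because $T\ge2$, and it increases afterwards. The increments are therefore nondecreasing, and the maximum is attained at $(i,i')=(T,N)$. This gives the stated value. The limit follows from \eqref{eq:general} with $\kappa=K-1$.

(ii) Let $d=K^Mt^{N-M-1}+1$. Adding an element $n\in\mathcal N_{\bt}$ to a set raises $g_{\bt}$ by at most $\prod_{m\ne n}t_m+1\le d$. So the vector $(d,\dots,d)$ is feasible. Conversely, given $n$, choose $m\ne n$ and a profile with $M$ entries equal to $K$, all outside $\{m,n\}$, and all other entries equal to $t$. Then \eqref{eq:lp} with $S=\{m\}$ and $V=\{m,n\}$ reads $d_n\ge d$. Hence $D^*=Nd$, and the limit follows from \eqref{eq:general} with $\kappa=K-t$.

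\subsection{Proof of Theorem~\ref{th:local}}
\label{sec:pf-local}
1) \textbf{Achievability:} Draw independent uniform pads $O^{\bu}\in\F$, and set up the scheme of Section~\ref{sec:ach-basic} with the pads in place of the messages. The pads and the randomness of that scheme together form $\cC$. Let $\widetilde W^{\bu}=W^{\bu}+O^{\bu}$.

The user sends the queries of Algorithm~\ref{alg:user}. He also sends an independent uniform $h_1\in\F^{\cV}$ to Server 1, and $h_2=e_{\bv}-h_1$ to Server 2. In place of $A_{1,1}$ and $A_{2,1}$, these two servers return, for every $k\in[K]$,
\[
A_{1,1}-\sum_{\bu:\ u_1=v_1,\ u_2=k}h_1(\bu)\widetilde W^{\bu}
\qquad\text{and}\qquad
A_{2,1}-\sum_{\bu:\ u_1=k,\ u_2=v_2}h_2(\bu)\widetilde W^{\bu},
\]
respectively. All other answer symbols are unchanged. The scheme is local, and it downloads $2(K+1)+2(N-2)=2(K+N-1)$ symbols.

The user selects the symbol with $k=v_2$ from Server 1 and the symbol with $k=v_1$ from Server 2. The decoder of Algorithm~\ref{alg:user} then yields $O^{\bv}-\widetilde W^{\bv}=-W^{\bv}$. Privacy holds because each server's query is uniform.

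For secrecy, the user's tables are functions of $(\widetilde W^{\bu})_{\bu\in\cV}$ and of his tables in the scheme for the pads. By Section~\ref{sec:pf-basic}, the pads $(O^{\bu})_{\bu\ne\bv}$ are jointly uniform given the latter tables, $O^{\bv}$ and $\cW$. Hence so are $(\widetilde W^{\bu})_{\bu\ne\bv}$, and \eqref{eq:sec} follows.

2) \textbf{Converse:} Take any local scheme. Let
\[
\Pi_n(\bv)=\{\bu:u_n=v_n,\ u_m\ne v_m\text{ for all }m\ne n\}.
\]
These are the messages that only Server $n$ may use when serving $\bv$. For fixed $\bv$, the $N$ sets are pairwise disjoint and do not contain $\bv$. Define
\[
\mu_n(\bv)=I\big(W^{\bv};A_n^{\bv}\ \big|\ Q_n^{\bv},\cC,W^{\cV\setminus(\Pi_n(\bv)\cup\{\bv\})}\big).
\]

Let $Y$ consist of $Q^{\bv}$, $\cC$, and the messages outside $\{\bv\}\cup\bigcup_n\Pi_n(\bv)$. Given $(Y,W^{\bv})$, each answer $A_n^{\bv}$ is a function of $W^{\Pi_n(\bv)}$, so the answers are conditionally independent. By \eqref{eq:corr}, and then by (F1) and (F2),
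\begin{equation}
L=I(W^{\bv};A^{\bv}\mid Y)\le\sum_nI(W^{\bv};A_n^{\bv}\mid Y)\le\sum_n\mu_n(\bv).
\label{eq:mu}
\end{equation}

Now fix $n$, and let $\bv'$ differ from $\bv$ exactly in coordinate $n$. No vector of $\Pi_n(\bv)$ agrees with $\bv'$ in any coordinate. By locality, $(X_{\bv'},W^{\bv})$ is thus a function of $(\cC,W^{\cV\setminus\Pi_n(\bv)})$. Inequality \eqref{eq:one} holds in every scheme, and applied at $\bv'$ it gives
\begin{equation}
d_nL\ \ge\ L+H(A_n^{\bv}\mid Q_n^{\bv},X_{\bv'},W^{\bv})\ \ge\ L+H\big(A_n^{\bv}\mid Q_n^{\bv},\cC,W^{\cV\setminus\Pi_n(\bv)}\big).
\label{eq:loc1}
\end{equation}

For $j\in[K-1]$, obtain $\bu^j$ from $\bv$ by adding $j$ modulo $K$ to every coordinate except the $n$-th. Let $U=\{\bu^1,\dots,\bu^{K-1}\}$. Then $U\subseteq\Pi_n(\bv)$, and $U\subseteq\Pi_n(\bu^j)\cup\{\bu^j\}$ for every $j$. By (F1) and (F2), the last entropy in \eqref{eq:loc1} is at least
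\[
H\big(A_n^{\bv}\mid Q_n^{\bv},\cC,W^{\cV\setminus U}\big)
\ge\sum_{j=1}^{K-1}I\big(W^{\bu^j};A_n^{\bv}\mid Q_n^{\bv},\cC,W^{\cV\setminus U}\big)
\ge\sum_{j=1}^{K-1}\mu_n(\bu^j).
\]
If $\bv$ is uniform on $\cV$, so is each $\bu^j$. Averaging over $\bv$ gives $d_nL\ge L+(K-1)\,\mathbb E_{\bv}[\mu_n(\bv)]$. Summing over $n$ and using \eqref{eq:mu}, we obtain $D\ge N+K-1$.

\subsection{Proof of Theorem~\ref{th:rand}}
\label{sec:pf-rand}
By \eqref{eq:sec}, $I(X_{\bv};\cW)\le L$. Since $X_{\bv}$ is a function of $(\cW,\cC)$, it follows that $H(X_{\bv})\le L+H(\cC)$. The $K$ users $(k,\dots,k)$ together hold all the tables, and by \eqref{eq:corr} these determine $\cW$. Hence
\[
K^NL\le K\big(L+H(\cC)\big),
\]
which is the lower bound. Algorithm~\ref{alg:init} draws $NK$ keys, and $1+N+(N-2)=2N-1$ further symbols for each of the $K^N$ messages. This gives the stated value of $H(\cC)$.

\end{document}
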